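# MIXTURES OF PRODUCTS ARE EASIER THAN MIXED SMOOTHNESS: STATISTICAL AND COMPUTATIONAL RATES WITH ARBITRARILY MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Product densities and their mixtures are the standard examples of mixed smoothness. We ask how hard these mixtures are to learn when the number of components is unrestricted, possibly infinite. In total variation, the minimax rate for bounded $s$-smooth factors is exactly the univariate rate $n^{-s/(2s+1)}$ in every fixed dimension. It carries no logarithm and is attained in polynomial time, whereas every linear estimator pays the full sparse-grid logarithm. In Wasserstein distance, for $d\ge3$, three different exponents appear. We determine the minimax exponent, the best exponent of linear estimators and, under the planted XOR hypothesis, the best exponent of polynomial-time generative models. A convex smoothness class in dimension three thus has a statistical–computational gap. With no smoothness at all and $d\ge8$, the three rates are $n^{-(d+1)/(4d-2)}$, $n^{-1/d}$ and $n^{-2/d+o(1)}$, so the curse of dimensionality is then purely computational.

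## 1 INTRODUCTION

Dominating mixed smoothness removes the dimension from the exponent of density estimation. Anonymous (2026) shows that the total-variation (TV) minimax rate over a mixed Besov ball on $\mathbb T^d$ is $n^{-s/(2s+1)}(\log n)^{s(d-1)/(2s+1)}$, and studies a sparse-grid diffusion sampler at this scale. The same work finds that the Wasserstein-1 ($W_1$) risk is driven by balanced wavelet blocks, which are equally fine in all coordinates.

The first examples offered for that model, and the mixed targets in its experiments, are mixtures of products. Such a mixture says that the coordinates are independent given a latent variable (Hall & Zhou, 2003). The rates we know of for this model bound the number $K$ of latent classes and deteriorate as $K$ grows. For a continuous latent variable, one falls back on the mixed Besov ball.

Our question is: *how much of the difficulty of the mixed Besov ball is present in mixtures of arbitrarily many products?* In TV, the logarithm disappears. In $W_1$, the answer depends on the computation allowed, through the exponents

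$$\alpha_{\rm lin}=\frac{s+\frac1d}{2s+1},\qquad \alpha_{\rm poly}=\min\Big\{\frac{s+\frac14+\frac1d}{2s+\frac32},\ \frac{s+\frac1d}{2s+\frac12}\Big\},\qquad \alpha_{\rm stat}=\frac{s+\frac12+\frac1{2d}}{2s+2-\frac1d}. \tag{1}$$

For $d\ge3$ and $s\ge0$ we have $\alpha_{\rm lin}<\alpha_{\rm poly}<\alpha_{\rm stat}$. The exponent $\alpha_{\rm lin}$ is that of the mixed ball. Replacing $s$ by $s+\frac12-\frac1{2d}$ in it gives $\alpha_{\rm stat}$, so the mixture structure is worth almost half a mixed derivative. An efficient algorithm can use a quarter of a derivative, and less when $s+2/d<1/4$, where the second entry of $\alpha_{\rm poly}$ is the smaller one.

**Positioning.** The nearest results are tabulated below. Vandermeulen & Ledent (2021) treat $K$ Lipschitz products. Our TV bound removes their dependence on $K$ and their logarithm, with a polynomial-time estimator. Chhor et al. (2024) impose smoothness on a bivariate mixture rather than on its factors, and in that model a dependence on $K$ is unavoidable.

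| Reference | Class / estimator | TV | $W_1$ ($d\ge3$) |
|---|---|---|---|
| Niles-Weed & Berthet (2022) | isotropic Besov | – | $n^{-(s+1)/(2s+d)}$ |
| Anonymous (2026) | mixed Besov | $(n^{-1}\log^{d-1}n)^{s/(2s+1)}$ | $n^{-\alpha_{\rm lin}}$ |
| Vandermeulen & Ledent (2021) | $K$ Lipschitz products | $\tilde O((K/n)^{1/3})$ | – |
| Chhor et al. (2024) | rank $K$, $d=2$, $s\le1$ | $\tilde O((K/n)^{s/(2s+1)})$ | – |
| **This paper** | **all mixtures / linear** | $(n^{-1}\log^{d-1}n)^{s/(2s+1)}$ | $n^{-\alpha_{\rm lin}}$ |
| **This paper** | **all mixtures / polynomial time** | $n^{-s/(2s+1)}$ | $n^{-\alpha_{\rm poly}+o(1)}$ |
| **This paper** | **all mixtures / unrestricted** | $n^{-s/(2s+1)}$ | $n^{-\alpha_{\rm stat}}$ |

Within one wavelet block our tools come from tensor estimation. Convex hulls of bounded rank-one tensors were used for completion by Ghadermarzy et al. (2019), and denoising over a convex relaxation follows Chandrasekaran & Jordan (2013). Our semidefinite program uses the Cauchy–Schwarz certificate of Hopkins et al. (2015) and Barak & Moitra (2016), written with the partial transpose of Peres (1996); see Aubrun (2012) for the Gaussian version of the random matrix involved. Barak & Moitra also connect tensor completion with XOR refutation. The rank $N^{d/2}$ in our reduction is the low-degree threshold for tensor decomposition found by Wein (2023).

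### 1.1 Contributions

- **Exact minimax rates** (Theorems 1 and 4). Over all mixtures they are $n^{-s/(2s+1)}$ in TV and $n^{-\alpha_{\rm stat}}$ in $W_1$, up to constants.
- **The price of linearity** (Theorem 2). Linear estimators cannot improve on the mixed Besov rates, even for single products.
- **A sharp computational exponent** (Theorems 3 and 4). A semidefinite estimator attains $\alpha_{\rm poly}$. Any polynomial-time improvement would solve planted XOR below its conjectured threshold. This hardness claim is our only conditional result.

## 2 PRODUCT-MIXTURE MODEL AND PRELIMINARIES

### 2.1 Setup and notation

The data are $n$ independent draws $X_i$ from a density $p$ on $\mathbb T^d$. Fix $s\ge0$, $R>1$ and $0<\underline q<1<\overline q$. Constants in $\lesssim$ depend only on these numbers, on $d$ and on the wavelets.

Let $\psi_{-1,0}=1$. Let $\psi_{a,k}$, for $a\ge0$ and $0\le k<2^a$, be periodized, compactly supported, orthonormal $C^1$ wavelets. Write $\theta_a(q)=(\langle q,\psi_{a,k}\rangle)_k$ and $a_+=\max(a,0)$. We take the wavelets regular enough that $\|q\|_s^2=\sum_a2^{2sa_+}\|\theta_a(q)\|_2^2$ defines a norm equivalent to that of $H^s(\mathbb T)$.

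### 2.2 The mixture class

Let $\mathcal Q$ be the set of densities on $\mathbb T$ with $\underline q\le q\le\overline q$ and $\|q\|_s\le R$. Define

$$\mathcal M=\Big\{p(x)=\int\prod_{r=1}^dq_r(x_r)\,d\pi(q_1,\dots,q_d)\ :\ \pi\text{ a probability measure on }\mathcal Q^d\Big\}.$$

This class is convex, and its members are bounded by $\overline q^{\,d}$. It lies in the mixed Besov ball of radius $R^d$. The case $s=0$ imposes no smoothness.

### 2.3 Tensor blocks and classes of estimators

For $j\in\{-1,0,1,\dots\}^d$ put $\Psi_{j,k}=\bigotimes_r\psi_{j_r,k_r}$. The coefficients $\theta_j(h)=(\langle h,\Psi_{j,k}\rangle)_k$ form a tensor of order $d$. Its number of entries and its longest side are

$$M_j=\prod_r2^{(j_r)_+},\qquad N_j=\max_r2^{(j_r)_+}.$$

Sums over $j$ exclude the constant block. Let $\|h\|_*$ be the supremum of $\int\varphi h$ over mean-zero 1-Lipschitz $\varphi$, so that $W_1(P,Q)=\|P-Q\|_*$.

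An estimator is *linear* if $\hat p=n^{-1}\sum_i\mathsf K(\cdot,X_i)$ for an integrable kernel $\mathsf K$, which may depend on $n$. Its losses are $\frac12\|\hat p-p\|_1$ and $\|\hat p-p\|_*$.

An estimator is *polynomial-time* if it is trained in $n^{O(1)}$ operations and then draws each sample of its output $\hat P$ in $n^{O(1)}$ operations. We count real arithmetic at unit cost. This includes every diffusion model with polynomial training and sampling cost, whatever its score parameterization.

## 3 MINIMAX LOWER BOUNDS FOR PRODUCT MIXTURES

**Hard family.** If $1\pm f_r\in\mathcal Q$ for every $r$, the familiar parity identity gives

$$1+\prod_rf_r(x_r)=2^{1-d}\sum_{\epsilon\in\{\pm1\}^d:\ \epsilon_1\cdots\epsilon_d=1}\ \prod_r\big(1+\epsilon_rf_r(x_r)\big)\in\mathcal M. \tag{2}$$

Fix a nonzero piecewise polynomial $g\in C^{\lceil s\rceil+1}(\mathbb R)$, supported in $[0,1]$, with $|g|\le1$ and $g(1-x)=-g(x)$. For a tensor $t$ indexed by $k\in\{0,\dots,N-1\}^d$, set

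$$G_k(x)=\prod_rg(Nx_r-k_r),\qquad p_t=1+\sum_kt(k)G_k.$$

A *sign product* is a tensor $u_1\otimes\cdots\otimes u_d$ with all $u_r\in\{\pm1\}^N$. Let $\mathcal C_N$ be the convex hull of the sign products.

**Theorem 1 (All estimators).** *For $s>0$, the TV minimax risk over $\mathcal M$ is $\gtrsim n^{-s/(2s+1)}$. For $s\ge0$ and $d\ge3$, the $W_1$ minimax risk is $\gtrsim n^{-\alpha_{\rm stat}}$.*

*Proof sketch.* By (2), $p_t\in\mathcal M$ for $t\in c_0N^{-sd}\mathcal C_N$. The set $\mathcal C_N$ contains a full cube of half-width $(3N)^{-(d-1)/2}$, and Assouad's lemma applies to this cube. Appendix B.1 gives the proof.

**Theorem 2 (Linear estimators).** *Over the single products $\prod_rq_r$ with $q_r\in\mathcal Q$, and also over $\mathcal M$, the minimax risk among linear estimators has order*

$$n^{-\frac s{2s+1}}(\log n)^{\frac{s(d-1)}{2s+1}}\ \text{ in TV }(s>0),\qquad n^{-\alpha_{\rm lin}}\ \text{ in }W_1\ (s\ge0,\ d\ge3).$$

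*Proof sketch.* A random rank-one perturbation in a random block has the same covariance as noise spread over a whole hyperbolic shell. A linear method cannot exploit the difference. This is the quadratic-hull principle of Donoho et al. (1990), and Appendix B.2 adapts it to our two losses.

## 4 FROM DISTRIBUTION ESTIMATION TO PLANTED XOR

### 4.1 The hypothesis

A *clause* is a pair $(k,y)$ with $k$ uniform on $\{0,\dots,N-1\}^d$ and $y\in\{\pm1\}$. Under the null, $y$ is an independent fair sign. Under the alternative, $\mathbb E[y\mid k]=\delta\,a(k)$ for a hidden, uniformly random sign product $a$. One observes $m$ clauses, independent given $a$.

**Hypothesis $\mathrm{XOR}_d$.** Fix $\varepsilon>0$. If $m\le N^{O(1)}$, $\delta\le\frac12$ and $m\delta^2\le N^{d/2-\varepsilon}$, then no randomized polynomial-time test has total error at most $\frac13$ for infinitely many $N$.

For constant $\delta$ this is the partite form of the noisy XOR conjecture (Feige, 2002; Alekhnovich, 2003; Barak & Moitra, 2016). For $m\ge N^d$ it is the binary form of the tensor PCA conjecture (Richard & Montanari, 2014). Bresler & Harbuzova (2026) study the interpolating family.

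The standard low-degree calculation (Kunisky et al., 2019) supports the whole range. Let $\bar u$ be the mean of $N$ fair signs. The part of the likelihood ratio involving at most $N^{\varepsilon/d}$ clauses at a time has squared norm $\sum_{l\le N^{\varepsilon/d}}\binom ml\delta^{2l}(\mathbb E\bar u^l)^d$. This is $1+o(1)$, because $\mathbb E\bar u^l\le(l/N)^{l/2}$.

### 4.2 The reduction

**Theorem 3 (Polynomial-time estimators).** *Let $s\ge0$ and $d\ge3$, and assume $\mathrm{XOR}_d$. For every polynomial-time estimator, every $\eta>0$ and all large $n$,*

$$\sup_{p\in\mathcal M}\mathbb E\,W_1(\hat P,p)\ge n^{-\alpha_{\rm poly}-\eta}.$$

*Proof sketch.* Embedding a single instance gives only the second entry of $\alpha_{\rm poly}$. For the first, we superpose the unknown sign product with $K-1$ decoys of our own, where $K$ is almost $N^{d/2}$. The estimator cannot tell which component is the unknown one. If it is accurate, its output therefore has correlation of order $K^{-1/2}$ with that component, and held-out clauses detect this. Appendix C gives the proof.

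## 5 BLOCKWISE PROJECTION AND MATCHING UPPER BOUNDS

### 5.1 Two convex bodies

Choose $C_0$ so that $\theta_a(q)$ lies in

$$\mathcal U_a=\{u:\ \|u\|_2\le R2^{-sa_+},\ \|u\|_\infty\le C_02^{-a_+/2}\}$$

for every $q\in\mathcal Q$. Then for every $p\in\mathcal M$, whatever the number of components,

$$\theta_j(p)\in\mathcal A_j:=\operatorname{conv}\{u_1\otimes\cdots\otimes u_d:\ u_r\in\mathcal U_{j_r}\}.$$

Elements of $\mathcal A_j$ have Euclidean norm at most $\rho_j=R^dM_j^{-s}$.

To relax $\mathcal A_j$, take the first mode at which the running product of side lengths reaches $\sqrt{M_j}$. Let $D$ be its length. Merge the earlier modes into one of length $A$ and the later modes into one of length $B$. Then

$$ABD=M_j,\qquad A,B\le\sqrt{M_j},\qquad D\le N_j.$$

A tensor $T$ now has $D$ slices $T_c\in\mathbb R^{A\times B}$, with vectorizations $t_c$. For an $AB\times AB$ matrix $W$, define the partial transpose by $W^\Gamma_{(a,b),(a',b')}=W_{(a,b'),(a',b)}$. Let $\mathcal S_j$ be the set of $T$ for which some $W$ and $\omega\in\mathbb R^D$ satisfy

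$$\begin{pmatrix}W&t_c\\t_c^\top&\omega_c\end{pmatrix}\succeq0\ \ (c\le D),\qquad W^\Gamma\succeq0,\qquad \operatorname{tr}W\le\rho_j,\qquad\sum_c\omega_c\le\rho_j. \tag{3}$$

### 5.2 The estimators

Let $y_j=(n^{-1}\sum_i\Psi_{j,k}(X_i))_k$ be the empirical block.

- The *hull estimator* takes $\hat\theta_j$ to be the Euclidean projection of $y_j$ onto $\mathcal A_j$ when $N_j\le n$.
- The *semidefinite estimator* projects onto $\mathcal S_j$ when $N_j\le n$ and $M_j\le n^2$.

All other blocks are set to zero. Appendix D.3 converts $\tilde p=1+\sum_{j,k}\hat\theta_{j,k}\Psi_{j,k}$ into a probability law for each loss. Appendices D.1 and D.2 prove, for every $j$,

$$\mathbb E\|\hat\theta_j-\theta_j(p)\|_2^2\lesssim\min\Big\{\frac{M_j}n,\ \frac{M_j^{-s}w_j}{\sqrt n},\ M_j^{-2s}\Big\}. \tag{4}$$

Here $w_j=N_j^{1/2}$ for the hull estimator, and $w_j=N_j^{1/2}+M_j^{1/4}\log^{3/2}n$ for the semidefinite one.

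### 5.3 Upper bounds and optimality

**Theorem 4 (Upper bounds).** *The following hold uniformly over $\mathcal M$.*

1. *For $s>0$, the semidefinite estimator has TV risk $\lesssim n^{-s/(2s+1)}$.*
2. *For $s\ge0$ and $d\ge3$, the hull estimator has $W_1$ risk $\lesssim n^{-\alpha_{\rm stat}}$.*
3. *For $s\ge0$ and $d\ge3$, the semidefinite estimator has $W_1$ risk $\lesssim n^{-\alpha_{\rm poly}}\log^2n$.*

*The semidefinite estimator is polynomial-time.*

**Corollary 1 (Rates for product mixtures).** *In these ranges, the minimax risks over $\mathcal M$ have exact orders $n^{-s/(2s+1)}$ in TV and $n^{-\alpha_{\rm stat}}$ in $W_1$. Under $\mathrm{XOR}_d$, the best polynomial-time $W_1$ exponent is $\alpha_{\rm poly}<\alpha_{\rm stat}$.*

**Why only transport has a gap.** At the critical TV resolution, the middle term of (4) makes a block negligible unless one side carries nearly all of its size. Such blocks are essentially vectors, and they are easy to denoise. Transport discounts a block by $1/N_j$, which suppresses exactly these blocks. What remains are the balanced tensors, where denoising is conjecturally hard.

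## 6 DISCUSSION AND LIMITATIONS

**Relation to sparse-grid diffusion.** Theorem 2 explains why the mixed ball is the right model for linear sparse-grid estimators even when the target is a product. Theorem 4 shows that its logarithm is not an information-theoretic feature of mixture targets. Theorem 3 covers all efficient diffusion models, neural or otherwise. We do not claim that denoising score matching attains $\alpha_{\rm poly}$.

**Other factor classes.** The upper bounds use only $q\le\overline q$ and $\|\theta_a(q)\|_2\le R2^{-sa_+}$, and they need no smoothness of the wavelets. They therefore cover Hölder and Nikol'skii factors, which may vanish. With Haar wavelets they cover Lipschitz factors on $[0,1]$.

**Limitations.** The dimension is fixed, and constants may grow exponentially with it. The polynomial running time has high degree, and we report no experiments. The logarithm in Theorem 4(3) is not claimed to be sharp.

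## 7 CONCLUSION

Conditional independence with regular factors keeps its statistical value when the latent variable is unrestricted. In TV it gives the univariate rate. In $W_1$ it keeps the exponent above $1/4$ even without smoothness, and under the XOR hypothesis only part of this gain is available in polynomial time.

# APPENDIX

## A BACKGROUND: TRANSPORT WEIGHTS AND BLOCK COUNTING

We use the standard bounds

$$\|\Psi_{j,k}\|_\infty\lesssim M_j^{1/2},\qquad\|\Psi_{j,k}\|_1\lesssim M_j^{-1/2},\qquad\|\nabla\Psi_{j,k}\|_\infty\lesssim N_jM_j^{1/2}.$$

Within one level, each support meets $O(1)$ others.

**Lemma 1 (Transport weights).** *For $h\in L^1$,*

$$\sup_jN_j^{-1}M_j^{-1/2}\|\theta_j(h)\|_1\lesssim\|h\|_*.$$

*For $h\in L^2$,*

$$\|h\|_*\lesssim\sum_jN_j^{-1}\|\theta_j(h)\|_2.$$

*Proof.* For the first bound, test against $\sum_k\operatorname{sign}(\theta_{j,k}(h))\Psi_{j,k}$, whose Lipschitz constant is $\lesssim N_jM_j^{1/2}$.

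For the second, let $\varphi$ be 1-Lipschitz. The wavelet has mean zero in its finest coordinate, so $|\theta_{j,k}(\varphi)|\lesssim N_j^{-1}M_j^{-1/2}$. Hence $\|\theta_j(\varphi)\|_2\lesssim N_j^{-1}$. Apply Parseval and Cauchy–Schwarz in each block. □

**Lemma 2 (Counting).** *For fixed $c>0$, uniformly in dyadic $M$,*

$$\sum_{j:M_j=M}(N_j/M)^c\lesssim1,\qquad\sum_{j:M_j=M}(M^{1/d}/N_j)^c\lesssim1.$$

*Proof.* At the cost of a factor $2^d$, assume $j\ge0$.

In the first sum, fix the position of a largest coordinate. The other coordinates determine $j$, and the summand is $\prod2^{-cj_r}$ over those coordinates.

In the second, the deficits $e_r=\max_ij_i-j_r\ge0$ determine $j$, and the summand is $\prod_r2^{-ce_r/d}$. Both sums are bounded by products of geometric series. □

## B LOWER BOUND DETAILS

### B.1 Proof of Theorem 1

**Lemma 3 (Membership and separation).** *There is $c_0\in(0,\frac12]$ such that $p_t\in\mathcal M$ for all $N$ and all $t\in c_0N^{-sd}\mathcal C_N$. For any probability law $\hat P$, the tensor $\hat t(k)=\int G_k\,d\hat P/\|G_k\|_2^2$ satisfies*

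$$N^{-d}\|\hat t-t\|_1\lesssim N\,W_1(\hat P,p_t). \tag{5}$$

*Proof.* For a sign vector $u_r$, let $f_r=cN^{-s}\sum_ku_r(k)g(N\cdot-k)$. It has mean zero and $|f_r|\le c$. Interpolation between $L^2$ and $H^{\lceil s\rceil+1}$ gives $\|f_r\|_s\lesssim c$. So $1\pm f_r\in\mathcal Q$ for small $c$. Identity (2) and convexity give the first claim, with $c_0=c^d$.

The $G_k$ have mean zero, supports with disjoint interiors, and $\|G_k\|_2^2=\|g\|_2^{2d}N^{-d}$. Testing $\hat P-p_t$ against the $O(N)$-Lipschitz function $\sum_k\operatorname{sign}(\hat t(k)-t(k))G_k$ gives (5). □

The next lemma is a dual form of Littlewood's mixed inequality, as extended by Bohnenblust & Hille (1931).

**Lemma 4 (A cube of mixtures).** *If $\|t\|_\infty\le(3N)^{-(d-1)/2}$, then $t\in\mathcal C_N$.*

*Proof.* By separation it suffices to show that every tensor $z$ satisfies

$$\max_u\langle z,u_1\otimes\cdots\otimes u_d\rangle\ge(3N)^{-(d-1)/2}\|z\|_1.$$

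Draw $u_1,\dots,u_{d-1}$ uniformly and put $Y_l=\langle z(\cdot,l),u_1\otimes\cdots\otimes u_{d-1}\rangle$. Then $\mathbb EY_l^2=\|z(\cdot,l)\|_2^2$. Iterating Khintchine's and Minkowski's inequalities gives $\mathbb EY_l^4\le3^{d-1}(\mathbb EY_l^2)^2$. By Hölder's inequality,

$$\mathbb E|Y_l|\ge\frac{(\mathbb EY_l^2)^{3/2}}{(\mathbb EY_l^4)^{1/2}}\ge3^{-(d-1)/2}\|z(\cdot,l)\|_2\ge(3N)^{-(d-1)/2}\|z(\cdot,l)\|_1.$$

Take $u_d(l)=\operatorname{sign}Y_l$ and sum over $l$. □

Now let $N=\lceil n^{1/(2sd+2d-1)}\rceil$ and $\tau=c_0N^{-sd}(3N)^{-(d-1)/2}$. By Lemmas 3 and 4, every $p_t$ with entries $t(k)=\pm\tau$ lies in $\mathcal M$. These densities are at least $\frac12$.

If two such tensors differ in one entry, the $n$-sample Kullback–Leibler divergence is at most $8n\tau^2N^{-d}\lesssim1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_t\mathbb E\,N^{-d}\|\hat t-t\|_1\gtrsim\tau$. By (5), the $W_1$ risk is $\gtrsim\tau/N\asymp n^{-\alpha_{\rm stat}}$.

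The TV bound is the classical univariate one (the case $d=1$ of Anonymous, 2026, Theorem 1), applied to the densities $p(x)=q(x_1)$. □

### B.2 Proof of Theorem 2

**Lemma 5 (Fluctuation of an average).** *Let the $X_i$ be uniform and let $\xi\in L^1$. Suppose $\int h=0$, $|h|\le1$ and $\|h\|_2^2\le1/n$. Then*

$$\mathbb E\Big|\frac1n\sum_i\xi(X_i)-\int\xi\Big|\ge\frac1{2e}\Big|\int\xi h\Big|.$$

*Proof.* We may assume $\int\xi=0$. With independent fair signs $\epsilon_i$, symmetrization gives $\mathbb E|\sum\epsilon_i\xi(X_i)|\le2\,\mathbb E|\sum\xi(X_i)|$. The addition formula for the sine gives

$$\mathbb E\Big[\sum_i\epsilon_i\xi(X_i)\,\sin\Big(\sum_l\epsilon_l\arcsin h(X_l)\Big)\Big]=n\Big(\int\xi h\Big)\Big(\int\sqrt{1-h^2}\Big)^{n-1}.$$

The last factor is at least $(1-1/n)^{n-1}\ge1/e$. □

Let $\mathfrak r$ be the maximal risk of a linear estimator over single products, and let $Tf=\int\mathsf K(\cdot,y)f(y)\,dy$. Take a set $\mathcal J$ of indices $j\ge0$ with a common size $M_j=M$, such that $m=|\mathcal J|M\lesssim n$. Put

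$$\vartheta=\frac1m\sum_{j\in\mathcal J}\sum_k\langle T\Psi_{j,k},\Psi_{j,k}\rangle.$$

*Bias.* Draw $j\in\mathcal J$ uniformly. With independent fair signs, let

$$f_r=c\,2^{-j_r(s+1/2)}\sum_k\epsilon_{r,k}\psi_{j_r,k},\qquad f=\bigotimes_rf_r.$$

For small $c$ we have $1\pm f_r\in\mathcal Q$. By Jensen's inequality, the bias at each product is at most $\mathfrak r$. By (2), the relevant norm of $(I-T)f$ is therefore $\lesssim\mathfrak r$. The coefficients of $f$ are uncorrelated, so

$$\mathbb E\langle(I-T)f,f\rangle=c^{2d}M^{-2s}(1-\vartheta).$$

Also $\int f=0$, $\|f\|_\infty\lesssim M^{-s}$ and $\operatorname{Lip}f\lesssim N_jM^{-s}$.

*Total variation.* Let $\mathcal J$ contain all $j\ge0$ with $M_j=M$, so that $m\asymp M\log^{d-1}M$. The bias computation gives $\mathfrak r\gtrsim M^{-s}|1-\vartheta|$.

At the uniform density, apply Lemma 5 with $\xi=\mathsf K(x,\cdot)$ and

$$h=c'(nm)^{-1/2}\sum_{j\in\mathcal J}\sum_k\Psi_{j,k}(x)\Psi_{j,k}.$$

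This is admissible for small $c'$, because $\sum\Psi_{j,k}^2\lesssim m\lesssim n$. Integrating over $x$ gives $\mathfrak r\gtrsim|\vartheta|\sqrt{m/n}$. Choosing $M^{-2s}\asymp m/n$ proves the lower bound.

*Wasserstein distance.* Let $\mathcal J$ be a single balanced index, with $N_j=M^{1/d}$ and $M^{2s+1}\asymp n$. The bias gives $\mathfrak r\gtrsim M^{-s-1/d}|1-\vartheta|$.

Apply Lemma 5 to each coefficient of $\hat p$ in this block, with $h=c'\Psi_{j,k}/\sqrt n$. By Lemma 1, $\mathfrak r\gtrsim M^{-1/d}\sqrt{M/n}\,|\vartheta|$. Hence $\mathfrak r\gtrsim n^{-\alpha_{\rm lin}}$.

*Attainment.* Keep the empirical blocks with $M_j\le M$, for the same two choices of $M$. The mean squared $L^2$ error on $\mathcal M$ is $\lesssim M^{-2s}+M\log^{d-1}M/n$. For $d\ge3$, Lemmas 1 and 2 bound the expected $\|\cdot\|_*$ error by a constant times $M^{-s-1/d}+M^{1/2-1/d}/\sqrt n$. □

## C THE REDUCTION: FULL PROOF

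Suppose a polynomial-time estimator has risk below $n^{-\alpha_{\rm poly}-\eta}$ for infinitely many $n$. Replace its output by the empirical law of $n^d$ generated points. For $d\ge3$, the empirical law of $l$ independent points on $\mathbb T^d$ has expected $W_1$ error $O(l^{-1/d})$ (Dudley, 1969). The replacement therefore costs $O(1/n)$, and it makes $\hat t$ in Lemma 3 computable.

**Parameters.** Fix a small $\varepsilon>0$ and write $M=N^d$. If the first entry in (1) equals $\alpha_{\rm poly}$, take $K=\lfloor M^{1/2-2\varepsilon}\rfloor$. Otherwise take $K=1$. Choose $N$ and $\delta$ so that

$$n\asymp K^2M^{2s+1/2-\varepsilon},\qquad\delta=c_0M^{-s}/K.$$

Then $n$ and $N$ are polynomially related, $K\delta\le\frac12$, and

$$n\delta^2\asymp M^{1/2-\varepsilon}\ge KM^\varepsilon. \tag{6}$$

The quantity $\delta\sqrt K/N\asymp M^{-s-1/d}K^{-1/2}$ has the order of a power of $n$, whose exponent tends to $-\alpha_{\rm poly}$ as $\varepsilon\to0$. For small enough $\varepsilon$, the risk is therefore $o(\delta\sqrt K/N)$ along our sequence.

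**One round.** Take $2n$ fresh clauses and proceed as follows.

1. Multiply each label $y$ by $v(k)$, for a new uniform sign product $v$. Under the alternative the secret becomes $a_1=av$, which is uniform and independent of $a$.
2. Draw independent uniform sign products $a_2,\dots,a_K$.
3. In each of the first $n$ clauses, keep the label with probability $\frac12$. Otherwise replace it by a sign with mean $\delta\sum_{i\ge2}a_i(k)$.
4. For each resulting $(k,y)$, draw $x$ uniformly in cell $k$. Keep it with probability $(1+yG_k(x))/2$, and otherwise reflect its first coordinate within the cell. Reflection changes the sign of $G_k$, so the point has density $M(1+yG_k)$ on the cell.
5. Run the estimator on these $n$ points, and let $\sigma=\operatorname{sign}\hat t\in\{\pm1\}^M$.
6. Let $V$ be the average of $y\,\sigma(k)$ over the other $n$ clauses.

The test runs $\lceil\log n\rceil$ rounds. It rejects the null if $V>\delta/(8\sqrt K)$ in some round.

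**Under the null.** The held-out labels are fair signs independent of $\sigma$. By Hoeffding's inequality and (6), each round rejects with probability at most $\exp(-cM^\varepsilon)$.

**Under the alternative.** Given $a_1,\dots,a_K$, the $n$ points are independent draws from $p_t$ with $t=\frac\delta2\sum_ia_i$. By Lemma 3, $p_t\in\mathcal M$. The $a_i$ are i.i.d. and $t$ is symmetric in them. Hence the correlations $\xi_i=\langle\sigma,a_i\rangle/M$ are exchangeable.

Each $\sum_ia_i(k)$ is a sum of $K$ independent fair signs, so its mean absolute value is at least $\sqrt{K/3}$. Also $\langle\sigma,t\rangle\ge\|t\|_1-2\|\hat t-t\|_1$. By (5) and the risk bound, for large $n$ in our sequence,

$$\mathbb E\sum_i\xi_i\ge\sqrt{K/3}-o(\sqrt K)\ge\sqrt K/2.$$

Let $\Lambda$ be the Gram matrix with entries $\langle a_i,a_{i'}\rangle/M$. Its diagonal entries are 1, and its other entries have second moment $1/M$. Since $\|\sigma\|_2^2=M$ and $K^2\le M$,

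$$\mathbb E\sum_i\xi_i^2\le\mathbb E\|\Lambda\|_{\rm op}\le1+\mathbb E\|\Lambda-I\|_F\le2.$$

Exchangeability gives $\mathbb E\xi_1\ge1/(2\sqrt K)$ and $\mathbb E\xi_1^2\le2/K$. By Cauchy–Schwarz,

$$\mathbb P\big(\xi_1>1/(4\sqrt K)\big)\ge1/32.$$

Given $(\sigma,a_1)$, the statistic $V$ is an average of $n$ independent signs with mean $\delta\xi_1$. By Hoeffding's inequality and (6), the round rejects with probability at least $1/32-o(1)$. By step 1, this holds conditionally on $a$, and the rounds are independent given $a$. So the power tends to 1.

The test runs in polynomial time and uses $m=2n\lceil\log n\rceil$ clauses. By (6), $m\delta^2\le N^{d/2-\varepsilon}$ for large $N$. This contradicts $\mathrm{XOR}_d$ and proves Theorem 3. □

## D UPPER BOUND DETAILS

In D.1 and D.2 we fix $j$ and drop it from the notation. If $N>n$, the zero estimate satisfies (4) for both estimators. If $M>n^2$, it satisfies (4) for the semidefinite estimator. So only projected blocks need attention.

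Let $\mathcal K\ni\theta$ be a compact symmetric convex set inside the Euclidean ball of radius $\rho$, with support function $h_{\mathcal K}$. The projection $\hat\theta$ of $y$ onto $\mathcal K$ obeys $\|\hat\theta-\theta\|_2^2\le\langle y-\theta,\hat\theta-\theta\rangle$. Hence

$$\mathbb E\|\hat\theta-\theta\|_2^2\le\min\big\{\overline q^{\,d}M/n,\ \ 2\,\mathbb Eh_{\mathcal K}(y-\theta),\ \ 4\rho^2\big\}. \tag{7}$$

### D.1 The convex hull

By volume comparison, each $\mathcal U=\mathcal U_{j_r}$ contains a set $\mathcal N$ of at most $5^N$ points with $\mathcal U\subset\mathcal N+\frac12\mathcal U$. Iterating gives $\mathcal U\subset2\operatorname{conv}\mathcal N$. Thus $h_{\mathcal A}(y-\theta)$ is at most $2^d$ times a maximum over at most $5^{dN}$ rank-one tensors.

Each term of this maximum is a centered empirical average of a function

$$f=\bigotimes_r\sum_ku_r(k)\psi_{j_r,k},\qquad\|f\|_2\le\rho,\quad\|f\|_\infty\lesssim1.$$

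Bernstein's inequality and a union bound give $\mathbb Eh_{\mathcal A}(y-\theta)\lesssim\rho\sqrt{N/n}+N/n$. Since $\min(\rho^2,N/n)\le\rho\sqrt{N/n}$, (7) yields (4) for the hull estimator. □

### D.2 The semidefinite relaxation

Matrix norms below are operator norms.

**Lemma 6 (Certificate).** *The set $\mathcal S$ is compact, symmetric and convex. It contains $\mathcal A$ and lies in the ball of radius $\rho$. For a tensor $Z$ with slices $Z_c$ and vectorizations $z_c$, let $H_c=(z_cz_c^\top)^\Gamma$. Then*

$$h_{\mathcal S}(Z)\le\rho\Big\|\sum_cH_c\Big\|^{1/2},\qquad\|H_c\|\le\|Z_c\|^2,\qquad H_c^2=Z_cZ_c^\top\otimes Z_c^\top Z_c.$$

*Proof.* Compactness, symmetry and convexity are immediate from (3). A generator of $\mathcal A$ has slices $t_c=\lambda w_c\,u\otimes v$, with unit vectors $u,v,w$ and $0\le\lambda\le\rho$. It satisfies (3) with $W=W^\Gamma=\lambda\,uu^\top\otimes vv^\top$ and $\omega_c=\lambda w_c^2$.

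For $T\in\mathcal S$ we have $t_ct_c^\top\preceq\omega_cW$. Taking traces and summing gives $\|T\|_2\le\rho$. Moreover,

$$\langle Z,T\rangle\le\sum_c\sqrt{\omega_c\,z_c^\top Wz_c}\le\sqrt\rho\,\Big\langle W^\Gamma,\sum_cH_c\Big\rangle^{1/2}\le\rho\Big\|\sum_cH_c\Big\|^{1/2},$$

because $W^\Gamma\succeq0$ has trace at most $\rho$. Finally, $H_c$ acts on $A\times B$ matrices by $X\mapsto Z_cX^\top Z_c$, which gives the last two claims. □

We use two inequalities for independent centered random matrices $S_i$.

- *Bernstein* (Tropp, 2012, Theorem 1.6). Suppose the $S_i$ are $A\times B$, that $\|S_i\|\le L$, and that $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$ are at most $v$. Then
$$\mathbb P\Big(\Big\|\sum S_i\Big\|\ge u\Big)\le(A+B)\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big).$$
- *Rosenthal* (Tropp, 2016, Theorem I). If the $S_i$ are symmetric of size $l$, then
$$\mathbb E\Big\|\sum S_i\Big\|\lesssim\sqrt{\log2l}\,\Big\|\sum\mathbb ES_i^2\Big\|^{1/2}+\log(2l)\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

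**Lemma 7 (Width of the relaxation).** *If $N\le n$ and $M\le n^2$, then*

$$\mathbb Eh_{\mathcal S}(y-\theta)\lesssim\rho\,\big(N^{1/2}+M^{1/4}\log^{3/2}n\big)/\sqrt n.$$

*Proof.* *Step 1 (Poissonization).* Extend the sample to an infinite sequence. Let $\nu$ be Poisson with mean $n$ and let $\epsilon_i$ be fair signs, all independent. Put

$$Z=\Big(\frac1n\sum_{i\le\nu}\epsilon_i\Psi_{j,k}(X_i)\Big)_k.$$

By Jensen's inequality, the expected seminorm of a signed sum is nondecreasing in the number of terms. Also $\mathbb P(\nu\ge n)\ge\frac12$. With symmetrization, this gives $\mathbb Eh_{\mathcal S}(y-\theta)\le4\,\mathbb Eh_{\mathcal S}(Z)$.

Partition the indices $c$ into $O(1)$ classes, within each of which the wavelets of the middle mode have disjoint supports. Within a class the slices $Z_c$ are independent, since they depend on disjoint regions of a marked Poisson process.

*Step 2 (means and variances).* Odd joint cumulants of the entries of $Z$ vanish. A joint cumulant of even order $l$ equals $n^{1-l}$ times the integral against $p$ of the product of the corresponding wavelets. So second cumulants are $O(1/n)$, fourth cumulants are $O(M/n^3)$, and both vanish unless the supports overlap.

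Fix $c$ and write $Z_{ab}$ for the entries of $Z_c$. The entries of $H_c$ are $Z_{ab'}Z_{a'b}$. Each row of $\mathbb EH_c$ thus has $O(1)$ nonzero entries, and $\|\mathbb EH_c\|\lesssim1/n$.

By Lemma 6, the absolute sum of row $(a,b)$ of $\mathbb EH_c^2$ is at most

$$\sum_{a',b',\alpha,\beta}\big|\mathbb E\,Z_{a\beta}Z_{a'\beta}Z_{\alpha b}Z_{\alpha b'}\big|.$$

Expand each moment into three pairings and one fourth cumulant.

- Pairing the first two factors leaves $O(1)$ choices of $(a',b')$, with $\alpha$ and $\beta$ free. It contributes $O(AB/n^2)$.
- Each of the other two pairings leaves $O(1)$ choices of all four indices. It contributes $O(1/n^2)$.
- The fourth cumulant also leaves $O(1)$ choices. It contributes $O(M/n^3)$.

The norm of a symmetric matrix is at most its largest absolute row sum. Since $D\le n$,

$$\sum_c\|\mathbb EH_c^2\|\lesssim D\,(AB/n^2+M/n^3)\lesssim M/n^2.$$

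*Step 3 (largest slice).* Let $\Phi_c(x)$ be slice $c$ of the tensor $(\Psi_{j,k}(x))_k$. Then $\|\Phi_c(x)\|\lesssim\sqrt M$. By orthonormality, $\mathbb E\Phi_c\Phi_c^\top\preceq\overline q^{\,d}BI$ and $\mathbb E\Phi_c^\top\Phi_c\preceq\overline q^{\,d}AI$.

Apply Bernstein's inequality given $\nu$, take a union bound over $c$, and integrate the tail. Using $\mathbb E\nu^2\le2n^2$, $A,B\le\sqrt M$ and $M\le n^2$, we get

$$\big(\mathbb E\max_c\|Z_c\|^4\big)^{1/2}\lesssim\frac{(A+B)\log n}n+\frac{M\log^2n}{n^2}\lesssim\frac{\sqrt M\log^2n}n.$$

*Step 4 (conclusion).* Apply Rosenthal's inequality to the matrices $H_c-\mathbb EH_c$ in each class, noting that $\mathbb E(H_c-\mathbb EH_c)^2\preceq\mathbb EH_c^2$. Adding back the means gives

$$\mathbb E\Big\|\sum_cH_c\Big\|\lesssim\frac{D+\sqrt M\log^3n}n.$$

Lemma 6, Jensen's inequality and $D\le N$ finish the proof. □

Together with (7), this proves (4) for the semidefinite estimator.

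### D.3 Proof of Theorem 4

**Output and running time.** For TV, return $\tilde p_+/\int\tilde p_+$. This at most doubles the $L^1$ error. It can be sampled by rejection, because $\int\tilde p_+\ge1$ and $\|\tilde p\|_\infty\le n^{O(1)}$.

For $W_1$, move the signed mass of $\tilde p$ to a grid of mesh $1/n$. Return the probability vector on that grid which is nearest in $\|\cdot\|_*$; finding it is a linear program. There are $O(\log^dn)$ nonzero blocks, each of bounded norm, so $\|\tilde p\|_1\lesssim\log^{d/2}n$. The discretization of $p$ is feasible, and hence

$$W_1(\hat P,p)\le2\|\tilde p-p\|_*+O(n^{-1}\log^{d/2}n).$$

Each projection onto $\mathcal S_j$ is a bounded, strictly feasible semidefinite program of size $n^{O(1)}$. It can be solved in polynomial time to any accuracy $n^{-C}$, which does not affect the rates.

**Part 1.** Put $M_0=n^{1/(2s+1)}$, $x=M_j/M_0$ and $\gamma_j=w_j/\sqrt{M_j}$. For $0<\varepsilon<1$, the right side of (4) is

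$$M_0^{-2s}\min\{x,\ \gamma_jx^{1/2-s},\ x^{-2s}\}\le M_0^{-2s}\,\gamma_j^\varepsilon\,x^{\varepsilon(1/2-s)}\min\{x,x^{-2s}\}^{1-\varepsilon}.$$

There are $O(\log^{d-1}2M)$ blocks of size $M$. By the first bound of Lemma 2,

$$\sum_{j:M_j=M}\gamma_j^\varepsilon\lesssim1+M^{-\varepsilon/8}\log^{3\varepsilon/2}n\lesssim1+x^{-\varepsilon/8}.$$

Since $s>0$, the remaining sum over dyadic $M$ is bounded once $\varepsilon$ is small. Thus $\mathbb E\|\tilde p-p\|_2^2\lesssim M_0^{-2s}$, which gives the TV rate.

**Part 2.** Write $M=M_j$ and $b_j=N_j/M^{1/d}\ge1$. By Lemma 1 and (4), block $j$ contributes at most a constant times

$$b_j^{-3/4}\min\big\{M^{1/2-1/d}n^{-1/2},\ M^{-s/2-3/(4d)}n^{-1/4}\big\}$$

to $\mathbb E\|\tilde p-p\|_*$. By the second bound of Lemma 2, the factors $b_j^{-3/4}$ have bounded sum for each $M$.

For $d\ge3$, the first entry of the minimum is an increasing power of $M$ and the second is a decreasing power. They meet at $M=n^{1/(2s+2-1/d)}$, where both equal $n^{-\alpha_{\rm stat}}$. The sum over dyadic $M$ has the same order.

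**Part 3.** The term $N_j^{1/2}$ of $w_j$ contributes $O(n^{-\alpha_{\rm stat}})$, as in Part 2. By Lemma 2, the other term contributes at most a constant times $\log^{3/4}n\sum_MF(M)$, where

$$F(M)=M^{-1/d}\min\big\{M^{1/2}n^{-1/2},\ M^{1/8-s/2}n^{-1/4},\ M^{-s}\big\}.$$

The function $F$ is an increasing power up to $M_1=n^{1/(2s+3/2)}$ and a decreasing power beyond $M_2=n^{1/(2s+1/2)}$. Between these points it is a single power. Therefore

$$\sum_MF(M)\lesssim\log n\cdot\max\big\{M_1^{-s-1/4-1/d},\ M_2^{-s-1/d}\big\}=n^{-\alpha_{\rm poly}}\log n.$$

This proves Part 3. □
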